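\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\F}{\mathcal{F}}

\title{Gromov-Wasserstein Distances between Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Gromov-Wasserstein distance is usually computed between point clouds whose dimension is too large for them to approximate the underlying distributions. We determine its value, with the squared Euclidean ground cost, between two independent Gaussian samples of size $k$. The formula has exact constants and holds for arbitrary covariance matrices, in any dimension $d\le k^{1-\eta}$. At first order, in high dimension, the squared distance is the lower bound of Salmona, Delon and Desolneux plus eight times a Gaussian distortion-rate function at rate $\log k$. The full formula shows that an optimal matching divides a fixed amount of entropy between sorting the norms, aligning the principal components and fitting the sampling noise. For regular spectra, the alignment of principal components disappears at an explicit threshold $d^2=c_*k\log k$. We also compute the fraction of a hidden correspondence that the optimal matching recovers when the samples are correlated.
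\end{abstract}

\section{Introduction}

The Gromov-Wasserstein (GW) distance \cite{memoli} compares two probability distributions through their internal distances. It can therefore match data lying in different spaces, such as the word embeddings of two languages \cite{amj}. For $\mu$ on $\R^m$ and $\nu$ on $\R^n$, its most common version is
\begin{equation}\tag{GW}\label{eq:gw}
GW_2^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\iint\left(\|x-x'\|^2-\|y-y'\|^2\right)^2d\pi(x,y)\,d\pi(x',y'),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$.

Let $\mu$ and $\nu$ be Gaussian, with covariance matrices $\Sigma_0$ and $\Sigma_1$. Let $\alpha$ and $\beta$ be the vectors of their eigenvalues, sorted in non-increasing order and padded with zeros to length $d=\max(m,n)$. Salmona, Delon and Desolneux \cite{sdd} proved that $GW_2^2(\mu,\nu)$ lies between
\begin{align}
LGW_2^2(\mu,\nu)&=4(\tr\Sigma_0-\tr\Sigma_1)^2+4(\|\alpha\|-\|\beta\|)^2+4\|\alpha-\beta\|^2,\label{eq:lgw}\\
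GGW_2^2(\mu,\nu)&=4(\tr\Sigma_0-\tr\Sigma_1)^2+8\|\alpha-\beta\|^2.\notag
\end{align}
The upper bound is the cost of the linear plan given by Principal Component Analysis (PCA). They then drew $k$ independent points from each measure, in dimension at most $3$, solved the problem numerically between the empirical measures $\mu_k$ and $\nu_k$, and conjectured that the PCA plan is optimal. Huang, Sun and Yang \cite{hsy} have shown that this is true only for proportional spectra.

The quantity computed in that experiment, as in applications, is $GW_2^2(\mu_k,\nu_k)$. In a fixed dimension $m=n=d>4$, it converges to $GW_2^2(\mu,\nu)$ at the rate $k^{-2/d}$ for compactly supported measures \cite{zgms}; see \cite{kw} for minimax results. Such rates carry no information once $d$ exceeds $\log k$, which is the usual situation. In this work, we ask the two questions of \cite{sdd} for the samples themselves. Is there a formula for $GW_2^2(\mu_k,\nu_k)$? Does the optimal matching follow the principal components?

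This is a random quadratic assignment problem with strongly dependent entries. The closest result we know is due to Du, Gong and Huang \cite{dgh}. They found the optimal alignment of two independent Erd\H os-R\'enyi graphs on both sides of a critical window. For Gaussian clouds, the existing work \cite{nsx,db} concerns the recovery of a planted matching. Part of our formula is the reverse water-filling of rate-distortion theory \cite{ct}, whose thresholding rule also solves the entropic inner-product GW problem between Gaussian distributions \cite{le}. The transition that we find is of the same kind as condensation in the spherical model \cite{bk}. Our proof borrows two ideas: a conditioned second moment computed along the cycles of a permutation \cite{wxy}, and its amplification by concentration of measure \cite{frieze,dgh}.

In Section \ref{sec:formula}, we split the cost into a norm term and a covariance term and state the formula. In Section \ref{sec:cov}, we compute the maximum of the covariance term over large sets of permutations. In Section \ref{sec:full}, we show that the norm term acts only by reducing the number of usable permutations. This proves the formula and describes the optimal matchings. Section \ref{sec:cases} compares the result with \eqref{eq:lgw} and exhibits the transition. Finally, Section \ref{sec:planted} treats correlated samples.

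\section*{Notations}
\begin{itemize}
\item All limits are taken as $k\to\infty$. The Gaussian measures $\mu,\nu$ may depend arbitrarily on $k$, subject to $\alpha_1\beta_1>0$ and $d\le k^{1-\eta}$ for a fixed $\eta>0$. The symbols $o_P$ and $O_P$ have their usual meaning in probability.
\item $p=\alpha_1\beta_1$, $S=\|\alpha\|\|\beta\|$, and $r=S/p\in[1,d]$ is the effective dimension.
\item $D_0=\diag(\alpha)$ and $D_1=\diag(\beta)$. By invariance under isometries, we write the samples as $X_a=D_0^{1/2}Z_a$ and $Y_a=D_1^{1/2}W_a$ for $a\le k$. Here $Z_a$ and $W_a$ are the rows of two independent $k\times d$ standard Gaussian matrices $Z$ and $W$.
\item For a permutation $\sigma$, $R_\sigma=\frac1k\sum_aZ_aW_{\sigma(a)}^T$. This is the matrix of correlations that $\sigma$ creates between principal components.
\item For weights $\omega_{ij}\ge0$, $Q_\omega(R)=\sum_{i,j}\omega_{ij}(R_{ij}^2-1/k)$. We write $Q$ when $\omega_{ij}=\alpha_i\beta_j$.
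\item $\|\cdot\|_\F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $\varsigma_1\ge\varsigma_2\ge\dots$ are singular values.
\item $\psi(t)=t-\log(1+t)$ and $h(t)=\psi(-t)$. For $t\ge0$ and $c\ge1$, we have $\frac{t^2}{2(1+t)}\le\psi(t)\le\frac{t^2}2$ and $\psi(ct)\le c^2\psi(t)$.
\end{itemize}
We use three standard facts. First, $\|Z^TZ/k-I\|_{op}\to0$ in probability when $d=o(k)$ \cite{ds}. Second, a $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or its median, by more than $t$ with probability at most $2e^{-t^2/2}$ \cite{ledoux}. Third, for independent standard normal variables $g_i$ and weights $\tau_i\ge0$ \cite{lm},
\begin{equation}\label{eq:lm}
\Pb\Big(\Big|\sum_i\tau_i(g_i^2-1)\Big|>2\|\tau\|\sqrt t+2\|\tau\|_\infty t\Big)\le2e^{-t}.
\end{equation}

\section{A formula for the empirical problem}\label{sec:formula}

Let $\bar X,\bar Y$ be the empirical means and $\hat\Sigma_0,\hat\Sigma_1$ the covariance matrices of $\mu_k,\nu_k$. Put $s_a=\|X_a-\bar X\|^2$ and $t_a=\|Y_a-\bar Y\|^2$, with averages $\bar s,\bar t$ and increasing rearrangements $s_{(a)},t_{(a)}$. Define
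\begin{equation}\label{eq:B}
B_k=2(\bar s-\bar t)^2+\frac2k\sum_a(s_{(a)}-t_{(a)})^2+4\|\hat\Sigma_0\|_\F^2+4\|\hat\Sigma_1\|_\F^2-\frac{8\bar s\bar t}k .
\end{equation}
Computing $B_k$ requires no optimization other than a sort. The next lemma is the empirical form of the decomposition in \cite{vayer} and \cite[Theorem 2.1]{sdd}.

\begin{lemma}\label{lem:dec}
$GW_2^2(\mu_k,\nu_k)$ is the minimum over permutations $\sigma$ of
\begin{equation}\label{eq:dec}
C(\sigma)=B_k+4N(\sigma)-8\Big(\|K_\sigma\|_\F^2-\frac{\bar s\bar t}k\Big),
\end{equation}
where
\[
N(\sigma)=\frac1k\sum_a\big(s_{(a)}t_{(a)}-s_at_{\sigma(a)}\big)\ge0,\qquad K_\sigma=\frac1k\sum_a(X_a-\bar X)(Y_{\sigma(a)}-\bar Y)^T.
\]
\end{lemma}

\begin{proof}
Center both samples and expand the square in \eqref{eq:gw}. The cost of a plan $\pi$ is
\[
2(\bar s-\bar t)^2+2\int(\|x\|^2-\|y\|^2)^2d\pi+4\|\hat\Sigma_0\|_\F^2+4\|\hat\Sigma_1\|_\F^2-8\Big\|\int xy^Td\pi\Big\|_\F^2 .
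\]
This is concave in $\pi$, so by Birkhoff's theorem it is minimal at a permutation. There it equals \eqref{eq:dec}.
\end{proof}

For $x\ge0$, consider the deterministic problem
\begin{equation}\label{eq:Phi}\tag{P}
\Phi(x)=\max\Big\{\sum_i\alpha_i\beta_iu_i+\frac1k\sum_{i,j}\alpha_i\beta_jv_{ij}\ :\ \frac12\sum_i\log\frac1{1-u_i}+\frac1{2k}\sum_{i,j}\psi(v_{ij})\le x\Big\},
\end{equation}
where $0\le u_i<1$ and $0\le v_{ij}\le\log k$. We call the left side of the constraint the \emph{entropy} of $(u,v)$. One can think of $u_i$ as the squared correlation between the two $i$-th principal components, and of $(1+v_{ij})/k$ as the variance of the noise in the entry $(i,j)$ of $R_\sigma$. The problem is convex and separable. Maximizing its Lagrangian term by term gives the solution
\begin{equation}\label{eq:uv}
u_i=\Big(1-\frac\theta{\alpha_i\beta_i}\Big)_+,\qquad v_{ij}=\min\Big\{\frac{\alpha_i\beta_j}{(\theta-\alpha_i\beta_j)_+},\ \log k\Big\},
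\end{equation}
where, for $x>0$, the \emph{level} $\theta>0$ is chosen so that the entropy equals $x$.

\begin{theorem}\label{thm:main}
Let $L=\log k-\frac12\log\min(r,\sqrt k)$. Then
\begin{equation}\label{eq:main}
GW_2^2(\mu_k,\nu_k)=B_k-8\,\Phi(L)+o_P(\Phi(L))+O_P(\alpha_1\beta_1).
\end{equation}
In particular, if $\Phi(L)/(\alpha_1\beta_1)\to\infty$, then $(B_k-GW_2^2(\mu_k,\nu_k))/\Phi(L)\to8$ in probability.
\end{theorem}

Precisely, for each $\varepsilon>0$ there is a constant $C$ such that, for large $k$, the error exceeds $\varepsilon\Phi(L)+C\alpha_1\beta_1$ with probability at most $\varepsilon$. The term $\alpha_1\beta_1$ is the contribution of one principal component. No spectral gap or bound on the condition numbers is assumed.

From now on we write $\Phi=\Phi(L)$ and $\delta=\min(r,\sqrt k)^{-1/2}$. Thus $L=\log(k\delta)$ belongs to $\mathcal I=[\frac34\log k,\log k]$. The function $\Phi(\cdot)$ is concave and non-decreasing and vanishes at $0$, so its values on $\mathcal I$ are within a factor $4/3$ of each other. The next lemma is proved in the Appendix (Section \ref{sec:app}).

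\begin{lemma}\label{lem:size}
Let $x\in\mathcal I$ and let $k$ be large. At any feasible point of \eqref{eq:Phi}, the two terms of the objective are at most $2p\log k$ and $3S\log k/\sqrt k$ respectively. Moreover
\[
\tfrac12S\delta^2\le\tfrac12\max\big(p,\ S\sqrt{(\log k)/k}\big)\le\Phi(x)\le5S\delta^2\log k.
\]
\end{lemma}

In particular $S/\sqrt k=o(\Phi)$, which we use repeatedly.

\section{Study of the covariance term}\label{sec:cov}

We show that a set of $e^{kx}$ permutations cannot raise $Q(R_\sigma)$ above $\Phi(x)$, and that groups of block permutations reach this value. The sets of permutations are deterministic in this section. By conditioning, the results extend to sets that are independent of $(Z,W)$.

\subsection{Upper bound}

Fix $x\in\mathcal I$ and its level $\theta$. Define
\[
G(w)=\max_{0\le u<1}\{wu+\theta\log(1-u)\},\qquad H(w)=\max_{0\le v\le\log k}\{wv-\theta\psi(v)\},
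\]
\[
\Phi_\omega=2\theta x+\sum_iG(\alpha_i\beta_i)+\frac1k\sum_{i,j}H(\omega_{ij}).
\]
By \eqref{eq:uv}, $\Phi_\omega=\Phi(x)$ when $\omega_{ij}=\alpha_i\beta_j$. Both $G$ and $H$ are non-negative and non-decreasing. If $w/\theta$ stays below a constant smaller than $1$, then $H(w)=\theta h(w/\theta)$ for large $k$.

\begin{prop}\label{prop:up}
Suppose that $0\le\omega_{ij}\le2\alpha_i\beta_j$ and $\omega_{ij}\le\max(\alpha_i\beta_j,\theta)$. If $\mathcal S$ is a set of at most $e^{(1+o(1))kx}$ permutations, then
\[
\max_{\sigma\in\mathcal S}Q_\omega(R_\sigma)\le(1+o_P(1))\Phi_\omega+o_P(\Phi).
\]
\end{prop}

\begin{proof}
Fix $c>1$ and put $\theta'=c^6\theta$ and $\Gamma=Z^TZ/k$. The event $\mathcal E=\{\Gamma\preceq cI,\ W^TW/k\preceq cI\}$ has probability tending to $1$ and is invariant under permutations of the rows of $W$. We bound an exponential moment of $Q_\omega(R)$ on $\mathcal E$, where $R=R_{\rm id}$.

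\emph{Separating the large weights.} Let $\ell$ be the number of indices with $\alpha_i\beta_i>c^3\theta$. Choose $\alpha_*\in[\alpha_{\ell+1},\alpha_\ell]$ and $\beta_*\in[\beta_{\ell+1},\beta_\ell]$ with $\alpha_*\beta_*=c^3\theta$, using the conventions $\alpha_0=\beta_0=\infty$ and $\alpha_{d+1}=\beta_{d+1}=0$. Put $\alpha_i'=(\alpha_i-\alpha_*)_+$, $\beta_j'=(\beta_j-\beta_*)_+$ and $\bar\omega_{ij}=\min(\omega_{ij},c^3\theta)$. Then
\[
\omega_{ij}-\bar\omega_{ij}\le(\alpha_i\beta_j-\alpha_*\beta_*)_+\le\alpha_i'\beta_j'+\beta_*\alpha_i'+\alpha_*\beta_j'.
\]
For non-negative non-increasing sequences $f$ and $g$, Horn's inequality for the singular values of a product \cite[Section 3.3]{hj} gives $\sum_{i,j}f_ig_jR_{ij}^2\le\sum_if_ig_i\varsigma_i(R)^2$. Applying it to each of the three terms,
\begin{equation}\label{eq:split}
\sum_{i,j}\omega_{ij}R_{ij}^2\le\sum_{i,j}\bar\omega_{ij}R_{ij}^2+\sum_{i\le\ell}(\alpha_i\beta_i-c^3\theta)\varsigma_i(R)^2.
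\end{equation}

\emph{The second sum.} Condition on $Z$, with $\Gamma\preceq cI$, and put $P=\Gamma^{-1/2}R$. Projecting the columns of $W$ on the column space of $Z$ and on its orthogonal complement gives $W^TW=kP^TP+\tilde W^T\tilde W$. Here $\tilde W$ is a $(k-d)\times d$ standard Gaussian matrix independent of $P$. Let $y_i=\varsigma_i(P)^2/c$, so that $\varsigma_i(R)^2\le c^2y_i$. On $\mathcal E$, $y_i<1$ almost surely.

Test the inequality $W^TW\preceq ckI$ on the first $\ell$ right singular vectors of $P$. For $k-d\ge k/c$, this gives
\[
\Pb(\mathcal E\mid Z,P)\le\prod_{i\le\ell}\Pb\big(\chi^2_{k-d}\le ck(1-y_i)\big)\le\prod_{i\le\ell}\exp\Big(\frac k2\big[cy_i+c^{-1}\log(1-y_i)\big]\Big).
\]
The last step uses $\Pb(\chi^2_{k-d}\le z)\le e^{tz/2}(1+t)^{-(k-d)/2}$ with $t=y_i/(1-y_i)$. Since $\alpha_i\beta_i\ge c^3\theta$ for $i\le\ell$,
\begin{equation}\label{eq:pay}
(\alpha_i\beta_i-c^3\theta)c^2y_i+\theta'\big[cy_i+c^{-1}\log(1-y_i)\big]\le c^5\big[\alpha_i\beta_iy_i+\theta\log(1-y_i)\big]\le c^6G(\alpha_i\beta_i).
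\end{equation}

\emph{The first sum.} Given $Z$, the columns of $R$ are independent with law $\mathcal N(0,\Gamma/k)$. Let $\Omega_j=\diag_i(\bar\omega_{ij})$. The ordered eigenvalues of $\Gamma^{1/2}\Omega_j\Gamma^{1/2}$ are at most those of $c\Omega_j$. Hence
\[
\E\Big[e^{\frac k{2\theta'}\sum\bar\omega_{ij}R_{ij}^2}\Bigm|Z\Big]=\prod_j\det\Big(I-\frac{\Gamma^{1/2}\Omega_j\Gamma^{1/2}}{\theta'}\Big)^{-1/2}\le\exp\Big(\frac12\sum_{i,j}\Big[\frac{\Gamma_{ii}\omega_{ij}}{\theta'}+h\Big(\frac{c\bar\omega_{ij}}{\theta'}\Big)\Big]\Big).
\]
As $c\bar\omega_{ij}/\theta'\le c^{-2}$, we have $\theta'h(c\bar\omega_{ij}/\theta')=c^6H(c^{-5}\bar\omega_{ij})\le c^6H(\omega_{ij})$ for large $k$.

\emph{Conclusion.} Let $\Delta=\frac1k\sum\omega_{ij}(\Gamma_{ii}-1)$. It is centered with variance at most $8dS^2/k^3$, so $\Delta=o_P(\Phi)$. Integrating first over $\tilde W$ and then over $P$, and using \eqref{eq:split} and \eqref{eq:pay},
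\[
\E\Big[e^{\frac k{2\theta'}(Q_\omega(R)-\Delta)}\mathbf 1_{\mathcal E}\Big]\le\exp\Big(\frac k{2\theta'}c^6(\Phi_\omega-2\theta x)\Big).
\]
Since $\Phi_\omega\ge2\theta x$, Markov's inequality gives $\Pb(\mathcal E,\ Q_\omega(R_\sigma)>\Delta+c^7\Phi_\omega)\le e^{-ckx}$ for every $\sigma$. We sum over $\mathcal S$ and let $c$ decrease to $1$.
\end{proof}

A first consequence is that $Q_\omega$ is stable, uniformly over all permutations.

\begin{lemma}\label{lem:stab}
If $0\le\omega_{ij}\le2\alpha_i\beta_j$ and $C$ is fixed, then
\[
\max_\sigma\sup_{\|E\|_\F\le C}|Q_\omega(R_\sigma+E)-Q_\omega(R_\sigma)|=o_P(\Phi)+O_P(\sqrt{p\Phi}).
\]
The same bound holds for the change in $Q_\omega(R_\sigma)$ when $Z$ and $W$ are modified by arbitrary matrices of Frobenius norm $O_P(\sqrt k)$.
\end{lemma}

\begin{proof}
The difference is at most $4C\|D_0R_\sigma D_1\|_\F+2C^2p$. Apply Proposition \ref{prop:up} to the spectra $(\alpha_i^2)$ and $(\beta_j^2)$, with all permutations and $x=\log k$. For these spectra, the value of \eqref{eq:Phi} is at most $p\,\Phi(\log k)$. Thus $\max_\sigma\|D_0R_\sigma D_1\|_\F^2\le S^2/k+2p\Phi$ with probability tending to $1$, which proves the first claim. Since $\|Z\|_{op}$ and $\|W\|_{op}$ are $O_P(\sqrt k)$, the modification in the second claim moves all the $R_\sigma$ by $O_P(1)$ in Frobenius norm.
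\end{proof}

\subsection{Lower bound}

\begin{prop}\label{prop:low}
Let $x\in\mathcal I$ and suppose that $\Phi/p\to\infty$. Partition $\{1,\dots,k\}$ into $\mathsf b\le k^{1+o(1)}e^{-x}$ blocks, and let $\mathcal G$ be the group of permutations preserving each block. Then
\[
\max_{\sigma\in\mathcal G}Q(R_\sigma)\ge(1-o_P(1))\Phi(x).
\]
\end{prop}

\begin{proof}
Fix $\varepsilon\in(0,1/20)$. The constants $C$ below depend only on $\varepsilon$. We first show that a good permutation exists with probability at least $e^{-Ck}$.

\emph{Step 1: separating $u$ from $v$.} Let $(u,v)$ solve \eqref{eq:Phi} with budget $(1-5\varepsilon)x$. By concavity, its value is at least $(1-5\varepsilon)\Phi(x)$. Let $\ell=\min(d,\lceil\log^2k\rceil)$, and choose a constant $V$ such that $t\le(1+\varepsilon)\psi(t)$ for $t\ge V$.

Set $v_{ij}=0$ whenever $\min(i,j)\le\ell$. This loses at most $2\ell dp(\log k)/k=o(p)$. Next put
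\[
y=\frac1\ell\Big(\sum_{i>\ell}u_i+\frac1k\sum_{v_{ij}>V}v_{ij}\Big)=O(1/\log k).
\]
Set to zero all the variables appearing in $y$, and replace $u_i$ by $1-(1-u_i)e^{-y}\ge e^{-y}(u_i+y)$ for $i\le\ell$. The entropy is multiplied by at most $1+\varepsilon$. The deleted variables had weights at most $\alpha_\ell\beta_\ell$, so the value is multiplied by at least $e^{-y}$.

Now $u$ is supported on $i\le\ell$, while $v$ is supported on $i,j>\ell$ and bounded by $V$. Let $I_1,I_2$ be their entropies and $\Phi_1,\Phi_2$ their values. For large $k$,
\begin{equation}\label{eq:budget}
I_1+I_2\le(1-4\varepsilon)x,\qquad(1-6\varepsilon)\Phi(x)\le\Phi_1+\Phi_2\le\Phi(x).
\end{equation}

\emph{Step 2: the first $\ell$ coordinates.} Consider the law on $\R^\ell\times\R^\ell$ under which the $(z_i,w_i)$ are independent standard Gaussian pairs with correlations $\sqrt{u_i}$. Let $\kappa$ be its density with respect to the standard Gaussian measure. Under this law, $\log\kappa$ has mean $I_1$ and variance $\sum u_i\le2x$. Likewise, $\zeta=\sum_i\alpha_i\beta_i\sqrt{u_i}\,z_iw_i$ has mean $\Phi_1$ and variance at most $2p\Phi(x)$. By Chebyshev's inequality,
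\[
\tilde\kappa=\kappa\,\mathbf 1\{\log\kappa\le I_1+\varepsilon x,\ \zeta\ge\Phi_1-\varepsilon\Phi(x)\}
\]
has integral at least $1/2$ for large $k$. Its integral in either variable alone is at most $1$. Suppose that $\tilde\kappa$ is positive on all the pairs $(Z_a,W_a)$. Then $R=R_{\rm id}$ satisfies
\begin{equation}\label{eq:head}
\sum_{i\le\ell}\alpha_i\beta_iR_{ii}^2\ge\sum_{i\le\ell}\alpha_i\beta_i(2\sqrt{u_i}R_{ii}-u_i)\ge\Phi_1-2\varepsilon\Phi(x).
\end{equation}

\emph{Step 3: the other coordinates.} In this step, $Z$ and $W$ stand for their columns of index larger than $\ell$. Let $M$ have independent entries $M_{ij}\sim\mathcal N(0,v_{ij}/k)$. Let $\Pb^*$ be the law under which $W=ZM+\Xi$, where $Z$ and $\Xi$ are standard Gaussian and $M,Z,\Xi$ are independent. Given $M$, one pair has density $\lambda_M(z,w)=\exp(z^TMw-\frac12\|M^Tz\|^2)$ with respect to the standard Gaussian measure. For $J\subset\{1,\dots,k\}$, put $\Lambda_J=\E_M\prod_{a\in J}\lambda_M(Z_a,W_a)$. We claim that, with $\Pb^*$-probability tending to $1$,
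\begin{gather}
\|MM^T\|_\F\le1/4,\label{eq:a}\\
\sum_{i,j>\ell}\alpha_i\beta_j(R_{ij}^2-1/k)\ge\Phi_2-\varepsilon\Phi(x),\label{eq:b}\\
\log\Lambda_J\le(1+\varepsilon)^2I_2|J|+Ck\quad\text{for all }J.\label{eq:c}
\end{gather}

For \eqref{eq:a}, Isserlis' formula and Cauchy-Schwarz give $\E\|MM^T\|_\F^2\le3dk^{-2}\sum v_{ij}^2$. Since $\sum v_{ij}^2\le4(1+V)kx$, this tends to $0$.

For \eqref{eq:b}, let $\Gamma=Z^TZ/k$ and $V_j=\diag_i(v_{ij})$. Given $Z$, the columns of $R$ are independent centered Gaussian vectors with covariances $(\Gamma V_j\Gamma+\Gamma)/k$. The left side of \eqref{eq:b} therefore has conditional variance $O_P(S^2/k^2)$. Its conditional mean is at least
\[
\frac1k\sum_{i,j>\ell}\alpha_i\beta_j(\Gamma_{ii}^2v_{ij}+\Gamma_{ii}-1)=\Phi_2+o_P(\Phi),
\]
where the terms $\Gamma_{ii}-1$ are bounded as $\Delta$ was above.

For \eqref{eq:c}, put $c=1+\varepsilon$ and condition on $Z$, with $\Gamma\preceq cI$. Let $Z_J$ and $W_J$ consist of the rows in $J$. The columns of $W_J$ are independent with laws $\mathcal N(0,I+Z_JV_jZ_J^T/k)$, and $\Lambda_J$ is their likelihood ratio. List as $(\tau_l)$ the eigenvalues of all the matrices $Z_JV_jZ_J^T/k$. They lie in $[0,2V]$, and
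\[
2\log\Lambda_J=\sum_l\psi(\tau_l)+\sum_l\tau_l(g_l^2-1)
\]
with independent standard normal $g_l$. We have $\|\tau\|^2\le2(1+2V)\sum\psi(\tau_l)$. Apply \eqref{eq:lm} with $t=k$ and sum over the $2^k$ sets. With probability tending to $1$, $2\log\Lambda_J\le c\sum\psi(\tau_l)+Ck$ for all $J$.

It remains to bound $\sum\psi(\tau_l)$. The matrix $T=Z_J/\sqrt{ck}$ is a contraction, and $\psi$ is convex with $\psi(0)=0$. Jensen's inequality in an eigenbasis of $T(cV_j)T^T$ gives $\tr\psi(T(cV_j)T^T)\le\tr(T\psi(cV_j)T^T)$. Hence
\[
\sum_l\psi(\tau_l)\le c\sum_{a\in J}\xi_a,\qquad\text{where }\ \xi_a=\frac1k\sum_{i,j}\psi(v_{ij})Z_{ai}^2 .
\]
Each $\xi_a$ has mean $2I_2$ and variance at most $4Vdx/k=o(1)$. So $\sum_a|\xi_a-2I_2|\le k$ with probability tending to $1$, and \eqref{eq:c} follows.

\emph{Step 4: the second moment.} We return to independent $Z$ and $W$. Define
\[
F=\prod_a\tilde\kappa(Z_a,W_a)\cdot\mathbf 1_{\eqref{eq:b},\eqref{eq:c}}\cdot\E_M\Big[\mathbf 1_{\eqref{eq:a}}\prod_a\lambda_M(Z_a,W_a)\Big],
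\]
where $\tilde\kappa$ reads the first $\ell$ coordinates and $\lambda_M$ the others. Steps 2 and 3 give $\E F\ge2^{-k-1}$. Let $F_\sigma$ be the same function of the pairs $(Z_a,W_{\sigma(a)})$. Suppose that $\sigma$ has $\operatorname{cyc}(\sigma)$ cycles and that $J$ is its set of fixed points. The expectation $\E[FF_\sigma]$ factorizes over the two groups of coordinates.

In the first group, each cycle contributes the integral of a closed chain of kernels $\tilde\kappa$. Bound one kernel by $e^{I_1+\varepsilon x}$ and integrate the remaining open chain from one end. The cycle contributes at most $e^{I_1+\varepsilon x}$.

In the second group, let $\mathcal K_M$ be the operator with kernel $\lambda_M$ on Gaussian $L^2$. Under \eqref{eq:a} it is Hilbert-Schmidt. The operator $\mathcal K_M\mathcal K_M^*$ has kernel $\exp(z^TMM^Tz')$, so the Schatten $4$-norm satisfies
\[
\|\mathcal K_M\|_4^4=\det\big(I-4(MM^T)^2\big)^{-1/2}\le2 .
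\]
Fix the matrices $M$ and $M'$ occurring in $F$ and $F_\sigma$. Among the constraints on the data, keep only \eqref{eq:c} for the set $J$; it involves only the pairs in $J$. A cycle of length $j\ge2$ then contributes
\[
\tr(\mathcal K_{M'}\mathcal K_M^*)^j\le\big(\|\mathcal K_{M'}\|_4\|\mathcal K_M\|_4\big)^j\le2^j .
\]
After averaging over $M$ and $M'$, the fixed points contribute at most the expectation of $\Lambda_J^2$ on the event that we kept. Since $\E\Lambda_J=1$, this is at most $\exp((1+\varepsilon)^2I_2|J|+Ck)$.

By \eqref{eq:budget}, $I_1+\varepsilon x+(1+\varepsilon)^2I_2\le(1-\varepsilon)x$. We have thus shown that $\E[FF_\sigma]\le e^{Ck}w^{\operatorname{cyc}(\sigma)}$ with $w=e^{(1-\varepsilon)x}$. The average of $w^{\operatorname{cyc}}$ over the permutations of $j\le k$ points is $\prod_{i\le j}(1+\frac{w-1}i)\le e^{w(1+\log k)}$. Hence $\bar F=|\mathcal G|^{-1}\sum_{\sigma\in\mathcal G}F_\sigma$ satisfies
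\[
\E\bar F^2=\frac1{|\mathcal G|}\sum_{\sigma\in\mathcal G}\E[FF_\sigma]\le e^{Ck+\mathsf bw(1+\log k)}=e^{Ck+o(k)}.
\]
By Cauchy-Schwarz, $\Pb(\bar F>0)\ge e^{-Ck}$ for a larger $C$.

\emph{Step 5: amplification.} If $\bar F>0$, then \eqref{eq:head} and \eqref{eq:b} hold for some $R_\sigma$ with $\sigma\in\mathcal G$. The remaining terms of $Q(R_\sigma)$ sum to at least $-2\ell dp/k$, so $Q(R_\sigma)\ge(1-10\varepsilon)\Phi(x)$.

The Euclidean distance from $(Z,W)$ to $\{\bar F>0\}$ is $1$-Lipschitz and vanishes with probability at least $e^{-Ck}$. By Gaussian concentration, it is $O_P(\sqrt k)$. Lemma \ref{lem:stab} then gives $\max_{\mathcal G}Q(R_\sigma)\ge(1-10\varepsilon-o_P(1))\Phi(x)$. Since $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\section{Study of the full problem}\label{sec:full}

The norm term $N(\sigma)$ is typically of order $S$, which can be far larger than $\Phi$. An optimal matching must then almost sort the norms. Two lemmas, proved in the Appendix, turn this constraint into a loss of entropy. The first shows that a displacement of bounded size, in any dimension, makes a Gaussian vector independent of its original norm.

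\begin{lemma}\label{lem:indep}
Let $z$ be a standard Gaussian vector in $\R^d$. On an extension of the probability space, there is a standard Gaussian vector $z'$, independent of $\sum_i\alpha_iz_i^2$, such that $\E\|z-z'\|^2\le36$.
\end{lemma}

The second counts the permutations that almost sort the norms. Put $s_a^0=\|X_a\|^2$ and $t_a^0=\|Y_a\|^2$, label both samples so that these sequences increase, and let $N^0(\sigma)=\frac1k\sum_as_a^0(t_a^0-t^0_{\sigma(a)})\ge0$.

\begin{lemma}\label{lem:count}
Suppose that $\Phi/p\to\infty$. With probability tending to $1$:
\begin{enumerate}
\item[(i)] there is a partition into $O(\delta^{-1}\log^2k)$ blocks, depending only on $(s^0,t^0)$, such that $N^0(\sigma)\le2\Phi/\log^2k$ whenever $\sigma$ preserves each block;
\item[(ii)] the set $\mathcal S=\{\sigma:N^0(\sigma)\le3\Phi\}$ has at most $e^{k(L+O(\log\log k))}$ elements.
\end{enumerate}
\end{lemma}

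\begin{proof}[Proof of Theorem \ref{thm:main}]
Before sorting, apply Lemma \ref{lem:indep} independently to every $Z_a$, and with $\beta$ in place of $\alpha$ to every $W_a$. We obtain independent standard Gaussian matrices $Z',W'$ that are independent of all the norms and satisfy $\|Z-Z'\|_\F+\|W-W'\|_\F=O_P(\sqrt k)$. These properties are preserved when the rows are relabeled according to the norms. Let $R'_\sigma$ be the analogue of $R_\sigma$ for $(Z',W')$.

We now remove the empirical means from \eqref{eq:dec}. We have $K_\sigma=D_0^{1/2}(R_\sigma-\bar Z\bar W^T)D_1^{1/2}$, with $\|\bar Z\bar W^T\|_\F=O_P(d/k)$. Also $\bar s=\tr D_0+O_P(\|\alpha\|/\sqrt k)$, and similarly for $\bar t$. Hence $\bar s\bar t/k=\tr D_0\tr D_1/k+o_P(\Phi)$.

Up to a term that does not depend on $a$, $s_a-s_a^0$ equals $-2\langle X_a-\bar X,\bar X\rangle$. The mean square of these numbers is $4\bar X^T\hat\Sigma_0\bar X=O_P(\|\alpha\|^2/k)$. The empirical variance of $s^0$ is $O_P(\|\alpha\|^2)$, and the same estimates hold for $t$. The quantity $N(\sigma)=\max_\tau\frac1k\sum_as_a(t_{\tau(a)}-t_{\sigma(a)})$ is unchanged when constants are added to $s$ or $t$. By Cauchy-Schwarz, $\max_\sigma|N(\sigma)-N^0(\sigma)|=O_P(S/\sqrt k)=o_P(\Phi)$.

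Together with Lemma \ref{lem:stab}, these estimates give, uniformly in $\sigma$,
\begin{equation}\label{eq:red}
C(\sigma)=B_k+4N^0(\sigma)-8Q(R'_\sigma)+o_P(\Phi)+O_P(\sqrt{p\Phi}).
\end{equation}
The functions $N^0$ and $\sigma\mapsto Q(R'_\sigma)$ are independent. Proposition \ref{prop:up} with $x=\log k$ gives
\begin{equation}\label{eq:crude}
\max_\sigma Q(R'_\sigma)\le(\tfrac43+o_P(1))\Phi .
\end{equation}

By passing to subsequences, it suffices to treat two cases. Suppose first that $\Phi/p$ is bounded. We have $N^0({\rm id})=0$, and the computation proving \eqref{eq:b}, with $v=0$ and $\ell=0$, gives $Q(R'_{\rm id})\ge-o_P(\Phi)$. With \eqref{eq:red} and \eqref{eq:crude}, this yields $\min_\sigma C(\sigma)=B_k+O_P(p)$, which is \eqref{eq:main}.

Suppose now that $\Phi/p\to\infty$. The partition in Lemma \ref{lem:count}(i) has at most $k^{1+o(1)}e^{-L}$ blocks and is independent of $(Z',W')$. Proposition \ref{prop:low} gives
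\[
\min_\sigma C(\sigma)\le B_k-8\Phi+o_P(\Phi).
\]
By \eqref{eq:red} and \eqref{eq:crude}, every minimizer then belongs to $\mathcal S$, with probability tending to $1$. This set is also independent of $(Z',W')$. Lemma \ref{lem:count}(ii) and Proposition \ref{prop:up} with $x=L$ give $\max_{\mathcal S}Q(R'_\sigma)\le\Phi+o_P(\Phi)$. Since $N^0\ge0$, the reverse inequality follows.
\end{proof}

\paragraph{Link with Principal Component Analysis}
The same bounds describe the optimal matchings. Below the level $\theta$, their correlations have the profile of sampling noise, with a variance multiplied by $\theta/(\theta-\alpha_i\beta_j)$.

\begin{theorem}\label{thm:struct}
Suppose that $\Phi/p\to\infty$, let $\theta$ be the level of $L$, and fix $\gamma\in(0,1)$. Let $\varphi_{ij}\in[-1,1]$ be deterministic and vanish whenever $\alpha_i\beta_j>(1-\gamma)\theta$. Then, uniformly over the optimal matchings $\sigma$, we have $Q(R_\sigma)=\Phi+o_P(\Phi)$ and
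\[
\sum_{i,j}\varphi_{ij}\,\alpha_i\beta_j\Big((R_\sigma)_{ij}^2-\frac{\theta}{k(\theta-\alpha_i\beta_j)}\Big)=o_P(\Phi).
\]
\end{theorem}

\begin{proof}
The first claim is contained in the preceding proof, by Lemma \ref{lem:stab}. Fix $0<t\le\gamma/2$ and take $\omega_{ij}=\alpha_i\beta_j(1+t\varphi_{ij})$. These weights satisfy the assumptions of Proposition \ref{prop:up}. On the support of $\varphi$, we have $H'(\alpha_i\beta_j)=v_{ij}\ge\alpha_i\beta_j/\theta$, with $v$ as in \eqref{eq:uv}. Moreover $H''\le4/(\gamma^2\theta)$ on $[0,(1-\gamma/2)\theta]$. Taylor's formula gives
\[
\Phi_\omega\le\Phi+\frac tk\sum\varphi_{ij}\alpha_i\beta_jv_{ij}+\frac{2t^2}{\gamma^2}\Phi .
\]
The optimal matchings lie in $\mathcal S$, so Proposition \ref{prop:up} for $(Z',W')$ and Lemma \ref{lem:stab} give $Q_\omega(R_\sigma)\le\Phi_\omega+o_P(\Phi)$. Subtract $Q(R_\sigma)$ and divide by $t$. Since $1+v_{ij}=\theta/(\theta-\alpha_i\beta_j)$, the sum in the statement is at most $2t\Phi/\gamma^2+o_P(\Phi)$. We let $t\to0$, and then replace $\varphi$ by $-\varphi$.
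\end{proof}

\paragraph{Link with the inner product cost}
Replace squared distances by inner products in \eqref{eq:gw} and center the samples. The optimal value becomes $\|\hat\Sigma_0\|_\F^2+\|\hat\Sigma_1\|_\F^2-2\max_\sigma\|K_\sigma\|_\F^2$. There is no norm term, so the proof above applies with a single block and $x=\log k$. It gives
\[
\max_\sigma\|K_\sigma\|_\F^2=\frac{\bar s\bar t}k+\Phi(\log k)+o_P(\Phi)+O_P(p).
\]
The difference $\log k-L$ is thus the entropy that \eqref{eq:gw} spends on sorting the norms. It reaches one quarter of the total when $r\ge\sqrt k$.

\section{Comparison with the known bounds and particular cases}\label{sec:cases}

\subsection{The first-order term}

Let $\mathcal D(x)=\sum_i\min(\alpha_i\beta_i,\vartheta)$, where $\vartheta$ solves $\frac12\sum_i\log_+(\alpha_i\beta_i/\vartheta)=x$. This is the distortion-rate function of a Gaussian source with variances $\alpha_i\beta_i$ \cite{ct}.

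\begin{coro}\label{cor:first}
If $\alpha_1/\|\alpha\|\to0$ and $\beta_1/\|\beta\|\to0$, then
\[
GW_2^2(\mu_k,\nu_k)=LGW_2^2(\mu,\nu)+8\,\mathcal D(\log k)+o_P(\|\alpha\|^2+\|\beta\|^2).
\]
\end{coro}

\begin{proof}
Normalize $\|\alpha\|^2+\|\beta\|^2=1$, so that $p\to0$. Since $d=o(k)$, the quantities $\|\hat\Sigma_0-D_0\|_\F$, $\|\hat\Sigma_1-D_1\|_\F$, $\bar s\bar t/k$ and $(\bar s-\bar t)^2-(\tr D_0-\tr D_1)^2$ are all $o_P(1)$.

For $X\sim\mathcal N(0,D_0)$, the variable $(\|X\|^2-\tr D_0)/\|\alpha\|$ has a bounded fourth moment and converges to $\mathcal N(0,2)$ by Lyapunov's theorem. The empirical law of $(s_a-\bar s)/\|\alpha\|$ therefore converges in probability to $\mathcal N(0,2)$ for the $2$-Wasserstein distance. The same holds for $t$. Thus $\frac1k\sum(s_{(a)}-t_{(a)})^2=(\bar s-\bar t)^2+2(\|\alpha\|-\|\beta\|)^2+o_P(1)$, and
\[
B_k=LGW_2^2(\mu,\nu)+8\sum_i\alpha_i\beta_i+o_P(1).
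\]
The value of \eqref{eq:Phi} restricted to $v=0$ is the concave function $\Phi^0(x)=\sum\alpha_i\beta_i-\mathcal D(x)\le1$. By Lemma \ref{lem:size}, $\Phi=\Phi^0(L)+o(1)$. If $r\le\log^2k$, then $L\sim\log k$. Otherwise $\Phi^0(\log k)\le2p\log k\to0$. In both cases $\Phi^0(L)=\Phi^0(\log k)+o(1)$.
\end{proof}

\subsection{Isotropic measures}

\begin{coro}
Let $\Sigma_0=\Sigma_1=I_d$ with $d\to\infty$. Then $\frac18(B_k-GW_2^2(\mu_k,\nu_k))$ is equivalent in probability to
\[
\begin{cases}
d\,\big(1-(\sqrt d/k)^{2/d}\big)&\text{if }d^2/(k\log k)\to0,\\
c\,v\log k,\ \text{ where }v>0\text{ solves }\psi(v)=\frac3{2c},&\text{if }d^2/(k\log k)\to c\in(0,\infty),\\
d\sqrt{3(\log k)/k}&\text{if }d^2/(k\log k)\to\infty.
\end{cases}
\]
\end{coro}

\begin{proof}
In the last two cases $L=\frac34\log k$. Formula \eqref{eq:uv} gives $u=0$ and $v_{ij}=v$ with $d^2\psi(v)=2kL$, so that $\Phi=d^2v/k$.

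In the first case, $\Phi^0(L)=d(1-e^{-2L/d})$ is equivalent to the stated expression. If $d\le\log^2k$, the variables $v$ contribute $o(1)$. Otherwise $\Phi^0(L)\sim2L$. For each $\varepsilon>0$ there is $V$ such that $t\le(1+\varepsilon)\psi(t)+V$ for all $t\ge0$, whence $\Phi\le2(1+\varepsilon)L+Vd^2/k$. So $\Phi\sim\Phi^0(L)$. In all three cases $\Phi\to\infty$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{The threshold for the alignment of principal components}

Let $f,g:[0,1]\to[0,1]$ be continuous and strictly decreasing, with $f(0)=g(0)=1$. Take $\alpha_i=f(i/d)$ and $\beta_i=g(i/d)$. Write $w=f(s)g(t)$ and, for $\theta\ge1$,
\[
\mathcal J(\theta)=\iint_{[0,1]^2}\psi\Big(\frac w{\theta-w}\Big)ds\,dt .
\]
Assume that $\mathcal J(1)<\infty$, which holds when $f$ and $g$ have negative derivatives at $0$. Put $c_*=3/(2\mathcal J(1))$.

\begin{prop}
Suppose that $d^2/(k\log k)\to c\in(0,\infty)$. Let $\theta_c=1$ if $c\le c_*$, and let $\theta_c>1$ solve $c\mathcal J(\theta_c)=3/2$ otherwise. Then, in probability,
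\[
\frac{B_k-GW_2^2(\mu_k,\nu_k)}{8\log k}\to\frac32\Big(1-\frac c{c_*}\Big)_++c\iint_{[0,1]^2}\frac{w^2}{\theta_c-w}.
\]
Moreover, for every $\varepsilon\in(0,1)$ and every optimal matching $\sigma$,
\[
\frac1{\log k}\sum_{i,j\le\varepsilon d}\alpha_i\beta_j(R_\sigma)_{ij}^2\to\frac32\Big(1-\frac c{c_*}\Big)_++c\iint_{[0,\varepsilon]^2}\frac{\theta_cw}{\theta_c-w}.
\]
\end{prop}

The last integral vanishes as $\varepsilon\to0$. An arbitrarily small leading fraction of the principal components therefore carries a fixed share of the gain when $c<c_*$, and a vanishing share when $c\ge c_*$. For $f(s)=g(s)=1-s$, a series expansion gives $\mathcal J(1)=\pi^2/3-3$, so that $c_*=9/(2\pi^2-18)\approx5.17$.

\begin{proof}
Here $r$ is of order $d$, so $L=\frac34\log k$ for large $k$. For a fixed $\theta<1$, the entropy of \eqref{eq:uv} is at least of order $d\gg\log k$. For a fixed $\theta>1$, it is $(\frac c2\mathcal J(\theta)+o(1))\log k$, and the value is $(A(\theta)+o(1))\log k$ with $A(\theta)=c\iint w^2/(\theta-w)$. By monotonicity, the level of $L$ tends to $\theta_c$. This gives the limit of $\Phi/\log k$ when $c>c_*$.

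Let $c\le c_*$ and $\theta>1$. Weak duality gives $\limsup\Phi/\log k\le A(\theta)+\theta(\frac32-c\mathcal J(\theta))$. Spending the unused entropy equally on the $u_i$ with $i\le\log^2k$ gives $\liminf\Phi/\log k\ge A(\theta)+\frac32-c\mathcal J(\theta)$. We let $\theta$ decrease to $1$ and apply Theorem \ref{thm:main}.

The second limit follows from Theorem \ref{thm:struct} with $\varphi_{ij}=\mathbf 1\{\max(i,j)>\varepsilon d\}$, by subtracting the corresponding terms from $Q(R_\sigma)$.
\end{proof}

\section{Behavior of the solution for correlated samples}\label{sec:planted}

The two terms of \eqref{eq:dec} also compete when a true correspondence exists. Take $\beta=\alpha$ and $Y_a=\rho X_a+\sqrt{1-\rho^2}\,X'_a$, where $X'$ is an independent copy of the sample $X$ and $\rho\in(0,1)$ is fixed. Applying an unknown isometry to the second sample would change nothing.

\begin{theorem}
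Suppose that $r/\log k\to\infty$. The fraction of points correctly matched by any optimal matching converges in probability to the unique $q\in(0,1)$ such that
\[
q=\operatorname{erf}\Big(\sqrt{q\rho^2/(1-\rho^2)}\Big).
\]
With the inner product cost, this fraction converges to $1$.
\end{theorem}

For instance $q\approx0.79$ when $\rho^2=1/2$. At any fixed noise level, the exact GW matching is thus wrong on a positive fraction of the points.

\begin{proof}
Normalize $\|\alpha\|=1$, write $X'_a=D_0^{1/2}\tilde Z_a$, and let $q_\sigma$ be the fraction of fixed points of $\sigma$. Put
\[
f_\sigma=\Big\|\frac1k\sum_aX_aY_{\sigma(a)}^T-\rho q_\sigma D_0\Big\|_\F .
\]
This is the norm of an average of $k$ centered matrices. Each has second moment at most $3d$ and is independent of all but at most two others, so $\E f_\sigma^2\le9d/k$.

On the set $\{\|Z\|_{op},\|\tilde Z\|_{op}\le2\sqrt k\}$, whose probability tends to $1$, $f_\sigma$ is $O(\alpha_1/\sqrt k)$-Lipschitz. Extend it to the whole space with the same constant. The extension has median $o(1)$, so it exceeds a fixed $\varepsilon$ with probability at most $2e^{-c\varepsilon^2kr}=o(1/k!)$. Centering changes the matrix by $o_P(1)$. Hence $\|K_\sigma\|_\F^2=\rho^2q_\sigma^2+o_P(1)$ uniformly in $\sigma$. This proves the claim on the inner product cost.

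Put $\tilde s_a=s_a-\bar s$ and $\tilde t_a=t_a-\bar t$. Up to a term that does not depend on $\sigma$,
\[
C(\sigma)=\frac2k\sum_a(\tilde s_a-\tilde t_{\sigma(a)})^2-8\rho^2q_\sigma^2+o_P(1).
\]
As in Corollary \ref{cor:first}, the empirical law of $(\tilde s_a,\tilde t_a)$ converges for the $2$-Wasserstein distance to the centered Gaussian law with variances $2$ and covariance $2\rho^2$. For $g\sim\mathcal N(0,1)$, define $z_q$ by $\Pb(|g|\le z_q)=q$, and let $\mathsf m(q)=\E[g^2\mathbf 1_{|g|\le z_q}]$. The fixed points of $\sigma$ contribute at least $8(1-\rho^2)\mathsf m(q_\sigma)-o_P(1)$ to the first term, uniformly in $\sigma$.

Conversely, given $q<1$, fix the indices with $|\tilde s_a-\tilde t_a|\le2\sqrt{1-\rho^2}\,z_q$ and match the others in increasing order of their norms. The limit law is symmetric in its two coordinates, so the two remaining empirical laws have the same limit. These other points therefore contribute $o_P(1)$, and any further fixed points only decrease the cost.

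It follows that, for optimal $\sigma$, $q_\sigma$ asymptotically maximizes the continuous function $\rho^2q^2-(1-\rho^2)\mathsf m(q)$ on $[0,1]$. Its derivative is $2\rho^2q-(1-\rho^2)z_q^2$. Since $z_q$ is convex in $q$ and vanishes at $0$, the ratio $z_q^2/q$ increases strictly from $0$ to $\infty$. The maximizer is thus unique and satisfies $z_q^2=2q\rho^2/(1-\rho^2)$. We conclude with $q=\operatorname{erf}(z_q/\sqrt2)$.
\end{proof}

\section{Conclusion}

We have computed the Gromov-Wasserstein distance between two independent Gaussian samples with arbitrary covariance matrices. The answer is an explicit statistic of the samples minus eight times the value of a separable convex program, which is solved by a single level $\theta$. The same level describes the optimal matchings and locates the threshold beyond which their gain comes from sampling noise and no longer from the leading principal components.

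Our formula leaves an error of order $\alpha_1\beta_1$, so it does not identify $GW_2(\mu,\nu)$ in a fixed dimension. The proof does not cover dimensions comparable to or larger than $k$. It is also non-constructive, and we do not know whether a polynomial-time algorithm can reach the optimum when $d^2\gg k\log k$.

\section{Appendix: proof of the lemmas}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:size}}

At a feasible point, $\sum u_i\le2x$ and $\sum v_{ij}^2\le4(1+\log k)kx\le9k\log^2k$. With Cauchy-Schwarz, this bounds the two terms. The upper bound on $\Phi(x)$ follows, since $S\delta^2=\max(p,S/\sqrt k)$.

Taking only $u_1=1/2$ gives $\Phi(x)\ge p/2$. Now take $u=0$ and $v_{ij}=\min(\log k,\ \alpha_i\beta_j\sqrt{k\log k}/S)$, whose entropy is at most $\frac14\log k$. If the pairs with $v_{ij}<\log k$ carry at least half of $\sum(\alpha_i\beta_j)^2=S^2$, the value is at least $\frac12S\sqrt{(\log k)/k}$. Otherwise it is at least $S^2(\log k)/(2kp)$, and multiplying by $\Phi(x)\ge p/2$ gives $\Phi(x)^2\ge S^2(\log k)/(4k)$. \qed

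\subsection{Proof of Lemma \ref{lem:indep}}

Normalize $\|\alpha\|=1$ and put $U=z^TD_0z$. Let $g\sim\mathcal N(0,1)$ be independent of $z$, and let $\tilde z=e^{gD_0}z$. For fixed $\tilde z$, the derivative of $U$ with respect to $g$ is $-2\|D_0z\|^2$. The map $(z,g)\mapsto(\tilde z,U)$ is therefore injective on $\{D_0z\ne0\}$, with absolute Jacobian $2\|D_0z\|^2e^{g\tr D_0}$.

Let $\gamma_d$ be the standard Gaussian measure and $\mathsf h$ the differential entropy. The change of variables gives
\[
KL\big(\operatorname{law}(\tilde z,U)\,\|\,\gamma_d\otimes\operatorname{law}(U)\big)=\tfrac12\E(\|\tilde z\|^2-\|z\|^2)-\E\log(2\|D_0z\|^2)+\mathsf h(U)-\mathsf h(g).
\]
The first term equals $\frac12\sum(e^{2\alpha_i^2}-1)\le\frac12(e^2-1)$. By concavity of the logarithm, $\E\log\sum\alpha_i^2z_i^2\ge\E\log z_1^2>-1.3$. As $U$ has variance $2$, $\mathsf h(U)-\mathsf h(g)\le\frac12\log2$. The divergence is thus at most $5$.

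Talagrand's inequality \cite{tal} states that $W_2^2(\lambda,\gamma_d)\le2KL(\lambda\|\gamma_d)$ for every probability measure $\lambda$. Apply it to the conditional law of $\tilde z$ given $U$, and draw $z'$ from a measurable choice of optimal couplings. Then $z'$ has conditional law $\gamma_d$ given $U$, and $\E\|\tilde z-z'\|^2\le10$. Finally,
\[
\E\|\tilde z-z\|^2=\sum_i(e^{2\alpha_i^2}-2e^{\alpha_i^2/2}+1)\le e^2-1<7,
\]
and $(\sqrt{10}+\sqrt7)^2<36$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

We drop the superscript from $s^0$ and $t^0$.

(i) By \eqref{eq:lm}, with probability tending to $1$, the sequences $s/\|\alpha\|$ and $t/\|\beta\|$ have ranges of length $O(\log k)$. Both increase, so we can cut $\{1,\dots,k\}$ into $O(\delta^{-1}\log^2k)$ intervals on which each varies by at most $\delta/\log k$. If $\sigma$ preserves these intervals, subtracting from $s$ its minimum on each interval leaves $N^0(\sigma)$ unchanged. Hence $N^0(\sigma)\le S\delta^2/\log^2k\le2\Phi/\log^2k$.

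(ii) We first show that the density of $\sum\alpha_iz_i^2$ is at most $(\log k)/\|\alpha\|$. Normalize $\|\alpha\|=1$. If $\alpha_1\le1/2$, the modulus of the characteristic function is $\prod(1+4\alpha_i^2y^2)^{-1/4}\le(1+y^2)^{-1}$, so the density is at most $1/2$. If $\alpha_1>1/2$, then $S\le2p\sqrt d$, and Lemma \ref{lem:size} and its proof give $\Phi\le p+2\alpha_2\beta_1\log k+o(p)$. Since $\Phi/p\to\infty$, this forces $\alpha_2\ge\alpha_1/\log k$ for large $k$. The density of $\alpha_1z_1^2+\alpha_2z_2^2$ is at most $1/(2\sqrt{\alpha_1\alpha_2})\le\sqrt{\log k}$, and adding independent terms preserves this bound. The same argument applies to $\beta$.

With probability tending to $1$, both empirical distribution functions are uniformly within $k^{-1/3}/4$ of the true ones. For $j\ge k^{2/3}$, it follows that
\begin{equation}\label{eq:space}
s_{a+j}-s_a\ge\frac{j\|\alpha\|}{2k\log k},\qquad t_{a+j}-t_a\ge\frac{j\|\beta\|}{2k\log k}.
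\end{equation}

Let $\phi_b=\sum_{l<b}s_l(t_{l+1}-t_l)$ and $E(a,b)=\phi_b-\phi_a-s_a(t_b-t_a)$. Then
\[
N^0(\sigma)=\frac1k\sum_aE(a,\sigma(a)),\qquad E(a,b)=\sum_{\min(a,b)\le l<\max(a,b)}|s_l-s_a|\,(t_{l+1}-t_l).
\]
For any $l$ between $a$ and $b$, this gives $E(a,b)\ge|s_l-s_a||t_b-t_l|$. If $|a-b|\ge3k^{2/3}$, choose $l$ at distance at least $|a-b|/3$ from both. By \eqref{eq:space}, $E(a,b)\ge S(a-b)^2/(6k\log k)^2$.

For $\sigma\in\mathcal S$, we have $N^0(\sigma)\le15S\delta^2\log k$. By Cauchy-Schwarz,
\[
\frac1k\sum_a|\sigma(a)-a|\le T:=3k^{2/3}+24k\delta\log^{3/2}k .
\]
Since $k\delta\ge k^{3/4}$, $\log T=L+O(\log\log k)$. The number of vectors in $\mathbb Z^k$ with $\ell^1$ norm at most $kT$ is at most $e^k\big(\sum_{j\in\mathbb Z}e^{-|j|/T}\big)^k\le(e(1+2T))^k$. This proves (ii). \qed

\end{document}
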